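\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\ins}{in}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}
\title{The Price of Direction: On the Optimal Size of \\ Efficiently Computable Summaries of Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A summary of a directed graph merges the vertices into a few compressed nodes and keeps one direction for each pair of nodes. The max-cut principle of Xu, Niu, Hyv\"arinen and Sugiyama asks for the summary that retains the most directional information. We determine, up to constant factors in the exponent, how many nodes a polynomial-time algorithm needs in order to compete with the best summary on $k$ nodes, assuming $\mathrm{NP}\neq\mathrm{RP}$.
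Suppose that $k$ nodes explain all but an arbitrarily small fraction of the directions. Then $2^{\Theta(k)}$ nodes are necessary and sufficient to recover $51\%$ of the directions, and $(1/\delta)^{\Theta(k)}$ nodes to recover all but a fraction $\delta$.
Suppose only that the best $k$-node cut is at least $\eps$. Then retaining a fraction $\eta$ of it, for $C/\sqrt k\le\eta\le1/2$, takes
$\exp\big(\Theta\big(\eta^2k\,(1+\ln(1/\eps)/\ln(1/\eta))\big)\big)$ nodes.
With no assumption on the graph, the optimal ratio is $\Theta(1/\sqrt k)$. Four nodes attain it, and no fixed number of nodes improves its order.
All upper bounds come from one semidefinite programming algorithm, and all lower bounds from one reduction from 2-to-1 games.
\end{abstract}

\section{Introduction}
In networks of migration, trade or social influence, much of the information lies in which way the edges point. A useful small description of such a network groups the vertices so that the edges between any two groups mostly point the same way. The groups and their dominant directions then form a small directed graph, from which the directions in the large graph can be read back.

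\citet{xu2019} formulated this task as influence-preserving summarization. They observed that it calls for large cuts between groups, where conventional clustering seeks small ones. They called the noiseless case an exact \emph{Directions Influence Preserving Structure} (D-IPS), and proposed a non-negative factorization of the skew-symmetric adjacency matrix. Their theory concerns identifiability in the noiseless case and convergence to a stationary point. It leaves open the basic question of whether a good summary can be found efficiently when one exists.

An analyst rarely insists on an exact number of groups. If $k$ groups explain a network, a summary with $10k$ or $k^2$ groups that explains it nearly as well is still useful. The question is therefore how large a size $K$ an efficient algorithm needs in order to compete with the best summary of size $k$. For undirected max-cut, extra groups make the problem easy, because a random partition into $K$ groups cuts all but a fraction $1/K$ of the edges. We show that with directions, $K$ has to be exponential in $k$.

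Earlier guarantees mostly need assumptions on the input. \citet{cucuringu2020} recover clusters with imbalanced cuts in a directed stochastic block model, and \citet{laenen2020} do so under a spectral condition. The method of \citet{frieze1999} gives additive approximations on dense graphs. \citet{riondato2017} approximate a different objective, the entrywise error of the whole adjacency matrix. Graphs with an exact D-IPS on $k$ nodes are the oriented $k$-colourable graphs, which are NP-complete to recognize for $k\ge4$ \citep{klostermeyer2004}. Under the Unique Games Conjecture, \citet{raghavendra2008} identifies an optimal algorithm for each fixed summarized graph, but this result neither evaluates its ratio nor allows extra nodes. For general graphs, the best ratio that we can extract from the literature is $\Omega(1/\sqrt k)$, by the cut-norm algorithm of \citet{alon2006}. We know of no matching lower bound, and of no result that determines what extra nodes buy.

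\begin{table}[t]
\centering
\caption{Least Summary Size $K^*$ Attainable in Polynomial Time (ranges in Corollary~\ref{cor:main})}
\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
best $k$-node summary & target & $\ln K^*$\\
\hline
exact or nearly exact & direction error $\delta\le0.49$ & $\Theta(k\ln(1/\delta))$\\
\hline
exact or nearly exact & direction error $1/2-\eta$, $\eta\le0.01$ & $\Theta(\eta^2k)$\\
\hline
cut at least $\eps$ & fraction $\eta$ of that cut & $\Theta\big(\eta^2k\big(1+\frac{\ln(1/\eps)}{\ln(1/\eta)}\big)\big)$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:main} gives our answer, in which every implied constant is absolute. The lower bounds hold for unweighted graphs and apply to every polynomial-time method, including spectral and factorization methods. They rest on the 2-to-1 games theorem \citep{dinur2018,khot2023}. Their extension from nearly exact to exact structure, and nothing else, uses the perfect completeness version of that theorem from a recent preprint \citep{openai2026}; see also \citet{fei2026} on 4-to-1 games.

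Several of our tools are borrowed. The relaxation bounds a factorization norm, as in \citet{linial2009}, and the rounding repeats that of \citet{krivine1979} and \citet{alon2006}. The scale $\ln K\approx k$ has a counterpart in communication complexity, where detecting a correlation $1/\sqrt k$ takes order $k$ bits \citep{kremer1999,hadar2019}. The reduction follows the pattern of \citet{khot2007} and \citet{dinur2009}, and signed combinations of tests appear in \citet{khot2009}. The new part is a matching pair of arguments for cuts that are small compared with the total weight. For the algorithm, we construct a bounded estimator whose bias vanishes to high order. For hardness, we extrapolate a test to correlations that exist in Gaussian space but not in the discrete space of the test.

Section~\ref{sec:prelim} defines the criteria, and Section~\ref{sec:learn} gives the algorithm. Section~\ref{sec:theory} states the guarantees and the matching lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in Appendix~\ref{sec:proofs}.

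\section{Preliminaries and Problem Formulation}\label{sec:prelim}
All graphs to be summarized are directed, with no loops and at most one edge between two vertices. The letters $c,C$ denote positive absolute constants, which may differ between statements.

\subsection{Notations and Definitions}
Let $G=(V,E)$ have positive edge weights that sum to $1$. It is \emph{unweighted} if all weights are equal. Its skew-symmetric adjacency matrix $T$ has $T_{uv}=-T_{vu}$ equal to the weight of the edge $u\to v$, and $T_{uv}=0$ for non-adjacent pairs.

A \emph{node-compression} of size $K$ is a map $\phi:V\to[K]$. Its \emph{compressed nodes} are the sets $C_I=\phi^{-1}(I)$, some of which may be empty. The net flow from $C_I$ to $C_J$ is $T(C_I,C_J)=\sum_{u\in C_I,v\in C_J}T_{uv}$. We write $\ins(\phi)$ for the weight of the edges inside compressed nodes. A \emph{relation matrix} is a skew-symmetric matrix $R\in[-1,1]^{K\times K}$.

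\subsection{Influence Preserving Criteria}
A summarized graph on $[K]$ has no loops and at most one directed relation between two nodes. It \emph{recovers} the edge $u\to v$ if it contains the relation $\phi(u)\to\phi(v)$. The \emph{direction error} $\err(\phi)$ is the weight of the unrecovered edges under the best summarized graph. The \emph{cut} of $\phi$ is the total net flow,
\begin{equation}
\cut(\phi)=\sum_{I<J}|T(C_I,C_J)|.
\end{equation}
For $k\ge2$, let $\err_k(G)$ be the least error and $\cut_k(G)$ the largest cut over node-compressions of size $k$. The graph has an \emph{exact D-IPS} on $k$ nodes if $\err_k(G)=0$.

We thus charge the direction loss of \citet{xu2019} on the edges that are present. An exact D-IPS is then the block structure of their Lemma~2, in which nonzero blocks may be incomplete. If absent edges are charged as well, exactness forces complete blocks, and the summary is found by merging identical rows of $T$. We do not treat that variant or the squared loss.

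\section{Learning the Direction-Preserving Summarization}\label{sec:learn}
We first relate the two criteria to a linear objective, which we then relax and round.

\subsection{The Constrained Objective}
\paragraph{The Max-cut Objective}
The cut measures the advantage of a summary over guessing the directions at random.

\begin{lemma}\label{lem:forms}
For every node-compression $\phi$,
\[
\cut(\phi)=\max_R\sum_{u\to v}T_{uv}R_{\phi(u)\phi(v)},\qquad
\err(\phi)=\frac{1-\cut(\phi)+\ins(\phi)}2,
\]
where $R$ ranges over relation matrices. Moreover, $\frac12(1-\cut(\phi))\le\err(\phi)\le1-\cut(\phi)$.
\end{lemma}
\begin{proof}
The sum equals $\sum_{I<J}R_{IJ}T(C_I,C_J)$, which gives the first identity. The best summarized graph orients each pair in its heavier direction. Let $a$ and $r$ be the weights of the edges between distinct nodes that agree and disagree with it. The remaining claims follow from $a+r+\ins(\phi)=1$, $\cut(\phi)=a-r$ and $\err(\phi)=r+\ins(\phi)$.
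\end{proof}

\paragraph{Semidefinite Relaxation}
We keep only the size of the entries of $(R_{\phi(u)\phi(v)})_{u,v}$, their skew-symmetry, and a factorization through short vectors:
\begin{equation}\label{eq:sdp}
\sdp_k(G)=\max\sum_{u\to v}T_{uv}M_{uv}\quad\text{s.t.}\quad
\begin{array}{l}
M_{uv}=\sqrt k\,\langle\bx_u,\by_v\rangle,\quad\|\bx_u\|,\|\by_v\|\le1,\\[2pt]
M_{uv}=-M_{vu}\in[-1,1]\quad\text{for all }u,v.
\end{array}
\end{equation}
This program has size polynomial in $|V|$ and involves no search over summarized graphs.

\begin{lemma}\label{lem:relax}
$\sdp_k(G)\ge\cut_k(G)$.
\end{lemma}
\begin{proof}
Take an optimal $\phi$ and $R$ in Lemma~\ref{lem:forms}. Let $\bx_u$ be the standard basis vector of $\mathbb R^k$ with index $\phi(u)$, and let $\by_v=R\bx_v/\sqrt k$.
\end{proof}

\subsection{Learning Algorithm}
Algorithm~\ref{alg:main} gives each vertex a label of $2D$ bits, so it returns at most $K=4^D$ nodes. It runs in time polynomial in the input size and $D$. As usual, we ignore the arbitrarily small numerical errors in solving Eq.~\eqref{eq:sdp} and in the rounding.

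\begin{algorithm}[h]
\caption{Summarization by repeated hyperplanes}\label{alg:main}
\textbf{Input:} Skew-symmetric $T$, benchmark size $k$, number of hyperplanes $D$
\begin{algorithmic}[1]
\STATE Solve Eq.~\eqref{eq:sdp}
\STATE Find unit vectors with $\langle\bx'_u,\by'_v\rangle=\sin(\frac\pi4\langle\bx_u,\by_v\rangle)$ for all $u,v$
\STATE Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_D$
\STATE Set $X_i(u)=\sign\langle\mathbf g_i,\bx'_u\rangle$ and $Y_i(u)=\sign\langle\mathbf g_i,\by'_u\rangle$
\STATE \textbf{return} $\phi(u)=(X_i(u),Y_i(u))_{i\le D}$, with each pair of nodes oriented in its heavier direction
\end{algorithmic}
\end{algorithm}

For $h:\{\pm1\}^D\to[-1,1]$, let $\E_ph$ denote the mean of $h$ on independent signs of mean $p$. The next lemma reduces the analysis to estimating $p$ by a bounded statistic.

\begin{lemma}\label{lem:round}
Step 2 can be carried out in polynomial time. For all $u,v$, the signs $\zeta^{uv}_i=X_i(u)Y_i(v)$, $i\le D$, are independent with mean $M_{uv}/(2\sqrt k)$. Let $a,\gamma\ge0$, and suppose that some $h:\{\pm1\}^D\to[-1,1]$ satisfies
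\[
\big|\E_{t/(2\sqrt k)}h-at\big|\le\gamma\qquad\text{for all }t\in[-1,1].
\]
Then $\E\cut(\phi)\ge a\cut_k(G)-\gamma$.
\end{lemma}
The proof is in Appendix~\ref{sec:proofs}. The algorithm never has to compute $h$.

\section{Theoretical Analysis}\label{sec:theory}
For $0<\eps\le1$ and $0<\eta\le1/2$, define
\begin{equation}
\Lambda=\Lambda(k,\eta,\eps)=\eta^2k\left(1+\frac{\ln(1/\eps)}{\ln(1/\eta)}\right).
\end{equation}

\subsection{Approximation Analysis}
\begin{theorem}[Max-cut Approximation]\label{thm:cut}
Let $\phi$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] With $D=1$, every graph satisfies $\E\cut(\phi)\ge\cut_k(G)/(2\sqrt k)$.
\item[(b)] Let $1/(2\sqrt k)\le\eta\le1/2$. There is an explicit $D\le C\Lambda$ such that $\E\cut(\phi)\ge\eta\cut_k(G)$ whenever $\cut_k(G)\ge\eps$.
\item[(c)] Let $0<\delta<1$. With $D=\lceil32k\delta^{-2}\ln(e/\eps)\rceil$, we have $\E\cut(\phi)\ge(1-\delta)\cut_k(G)$ whenever $\cut_k(G)\ge\eps$.
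\end{enumerate}
\end{theorem}
Part (a) is essentially the argument of \citet{alon2006}. The difficulty in part (b) is that the bias $\gamma$ is paid on every edge, while the gain may be only $\eta\eps$. The following estimator makes the bias small enough.

\begin{lemma}\label{lem:flat}
Let $D=sg$ for positive integers $s,g$, and suppose that $\theta=\sqrt{g/k}\le1/2$. There is $h:\{\pm1\}^D\to[-1,1]$ such that
\[
\big|\E_{t/(2\sqrt k)}h-\theta t/8\big|\le2\theta^{s+1}\qquad\text{for all }t\in[-1,1].
\]
\end{lemma}

The same algorithm recovers directions under arbitrary noise.

\begin{theorem}[Direction Recovery]\label{thm:err}
For every graph, the output of Algorithm~\ref{alg:main} with $K=4^D$ satisfies
\[
\E\err(\phi)\le4\err_k(G)+K^{-1/(45k)}.
\]
\end{theorem}
These results are proved in Appendix~\ref{sec:proofs}.

\subsection{Hardness Analysis}
In this subsection all parameters are fixed while the graph grows.

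\begin{theorem}[Max-cut Hardness]\label{thm:hardcut}
There are $c,C>0$ with the following property. Let $C/\sqrt k\le\eta\le1/2$, $0<\eps<1$ and $K\le\exp(c\Lambda)$. It is NP-hard to distinguish unweighted graphs with $\cut_k(G)\ge\eps$ from those with $\cut_K(G)\le\eta\eps$.
\end{theorem}

\begin{theorem}[D-IPS Hardness]\label{thm:harderr}
There is $C>0$ with the following property. Let $k\ge C$, $K\ge2$ and $\xi>0$. It is NP-hard to distinguish unweighted graphs with $\err_k(G)\le\xi$ from those with
\[
\err_K(G)\ge\max\left\{\frac12-C\sqrt{\frac{\ln K}k},\ \frac15K^{-C/k}\right\}.
\]
Given the perfect completeness theorem of \citet{openai2026}, stated as Proposition~\ref{prop:games}(b), this also holds for $\xi=0$, that is, for graphs with an exact D-IPS.
\end{theorem}

Both proofs are in Appendix~\ref{sec:proofs}. They use a test with a strength $b\in[0,1]$, on which the intended $k$-node summary has value $b$. A summary that carries no information about the underlying game has a value $F(b)$ that is a polynomial in $b$. The test has correlation only $O(b/\sqrt k)$, so $F$ has a Gaussian interpretation, and stays bounded, up to $b\approx\sqrt k$. We combine $s$ tests, with signs, so as to extrapolate to $b\approx1/\eta$, where the intended value is about $1/\eta$ and $F$ is still bounded. A negative sign is realized by reversing edges. The total weight grows like $(1/\eta)^{O(s)}$, and the extrapolation is accurate as long as $\ln K\le cs\eta^2k$. These two constraints produce $\Lambda$.

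For a promise on the input and a target, let $K^*$ be the least $K$ such that some randomized polynomial-time algorithm returns at most $K$ nodes and meets the target in expectation on every graph that satisfies the promise.

\begin{corollary}[Optimal Summary Size]\label{cor:main}
Assume $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}
\item[(a)] For every fixed $K\ge4$, the best fraction of $\cut_k(G)$ that can be guaranteed on all graphs with $K$ nodes in polynomial time is $\Theta(1/\sqrt k)$.
\item[(b)] Let $C/\sqrt k\le\eta\le1/2$ and $0<\eps<1$. For the promise $\cut_k(G)\ge\eps$ and the target $\cut(\phi)\ge\eta\cut_k(G)$, we have $\ln K^*=\Theta(\Lambda)$.
\item[(c)] Let $k\ge C$, $0<\delta\le\frac12-\sqrt{(\ln k)/k}$ and $0<\xi\le\delta/8$. For the promise $\err_k(G)\le\xi$ and the target $\err(\phi)\le\delta$,
\[
\ln K^*=\Theta\left(k\ln\frac1{4\delta(1-\delta)}\right).
\]
Given Proposition~\ref{prop:games}(b), this also holds for $\xi=0$.
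\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}\label{sec:conclusion}
We have determined the size that an efficiently computable summary needs under the max-cut principle, up to constant factors in the exponent. A small summary that explains a graph almost perfectly does not make any summary of subexponential size easy to find. Guarantees with polynomially many nodes must therefore use further assumptions, such as density, randomness or a spectral gap.

Our constants are far from optimal, and the lower bounds say nothing for small $k$. The sharp constant in the exponent of $K^{-\Theta(1/k)}$ is open. So is the corresponding trade-off for the squared loss on edge weights.

\appendix
\section{Additional Theorems and Proofs}\label{sec:proofs}
Norms of functions are taken with respect to the uniform or the standard Gaussian probability measure. We use the following classical inequalities.

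\begin{proposition}[Hypercontractivity]\label{prop:hyper}\leavevmode
\begin{enumerate}
\item[(a)] \citep[Theorems 9.21 and 9.22]{odonnell2014} If $f$ has degree at most $s$ on $\{\pm1\}^D$, then $\|f\|_r\le(r-1)^{s/2}\|f\|_2$ for $r\ge2$, and $\|f\|_2\le e^s\|f\|_1$.
\item[(b)] \citep{nelson1973} Let $Q$ be a polynomial in independent standard Gaussians, with Hermite components $Q^{=j}$. Then $\|\sum_jt^jQ^{=j}\|_2\le\|Q\|_{1+t^2}$ for $0\le t\le1$.
\item[(c)] \citep{borell1982} Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $t\,\mathrm{Id}$, $t\ge0$. If $p,p'\in(0,1)$ and $(1-p)(1-p')\ge t^2$, then $\E[f(Z)g(Z')]\ge\|f\|_p\|g\|_{p'}$ for all measurable $f,g\ge0$.
\end{enumerate}
\end{proposition}

\subsection*{Proof of Lemma \ref{lem:round}}
\begin{proof}
Let $c_j=(\pi/4)^{2j+1}/(2j+1)!$. Following Krivine, consider the vectors
\[
\bigoplus_{j\ge0}\sqrt{c_j}\,\bx_u^{\otimes(2j+1)},\qquad\bigoplus_{j\ge0}(-1)^j\sqrt{c_j}\,\by_v^{\otimes(2j+1)}.
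\]
Their Gram matrix is obtained from the original one by applying $\sinh(\frac\pi4\,\cdot)$ within each family and $\sin(\frac\pi4\,\cdot)$ across the families. Its diagonal entries are at most $\sinh(\pi/4)<1$. Raising them to $1$ keeps the matrix positive semidefinite, and factorizing the result gives $\bx'_u,\by'_v$. By the hyperplane identity,
\[
\E\zeta_i^{uv}=\frac2\pi\arcsin\langle\bx'_u,\by'_v\rangle=\frac12\langle\bx_u,\by_v\rangle=\frac{M_{uv}}{2\sqrt k}.
\]
Different indices $i$ use independent Gaussian vectors.

The formula $R_{\phi(u)\phi(v)}=\frac12(h(\zeta^{uv})-h(\zeta^{vu}))$ depends only on the two labels and defines a relation matrix. Since $M_{vu}=-M_{uv}$, its expectation is at least $aM_{uv}-\gamma$. Summing over the edges and using Lemmas~\ref{lem:forms} and~\ref{lem:relax} completes the proof.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:flat}}
\begin{proof}
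Let $e_j$ be the elementary symmetric polynomial of degree $j$ on $\{\pm1\}^D$. These polynomials are orthogonal, and $\|e_j\|_2^2=\binom Dj$. Let $f=\sum_{j\le s}c_je_j$, and let $r'$ be the exponent conjugate to $2s$. Interpolation and Proposition~\ref{prop:hyper}(a) give
\[
\|f\|_{r'}\le\|f\|_1^{1-1/s}\|f\|_2^{1/s}\le e\|f\|_1,\qquad\|e_1\|_{2s}\le\sqrt{2sD}.
\]
By H\"older's inequality, $D|c_1|=|\E[fe_1]|\le4\sqrt{sD}\,\|f\|_1$. Hence the functional $f\mapsto c_1\sqrt g/4$ has norm at most $1$ on this subspace of $L^1$. By the Hahn--Banach theorem it is represented by some $h$ with $|h|\le1$. Thus $\E[he_1]=\sqrt g/4$, and $\E[he_j]=0$ for all other $j\le s$.

Independent signs of mean $p$ have density $\prod_i(1+p\zeta_i)=\sum_jp^je_j$. For $j>s$ we have $|\E[he_j]|\le\binom Dj^{1/2}\le(eg)^{j/2}$. With $p=t/(2\sqrt k)$ we have $|p|\sqrt{eg}\le\theta$, so
\[
|\E_ph-\theta t/8|\le\sum_{j>s}\theta^j\le2\theta^{s+1}.\qedhere
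\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cut}}
\begin{proof}
For (a), apply Lemma~\ref{lem:round} with $h(\zeta)=\zeta_1$.

For (c), let the signs have mean $t/(2\sqrt k)$, and put $S=\frac{2\sqrt k}D\sum_i\zeta_i$. Then $\E S=t$, and Hoeffding's inequality gives $\Pr[|S-t|\ge z]\le2e^{-Dz^2/(8k)}$. Let $h$ be $S/(1+\delta/2)$ truncated to $[-1,1]$. Since $|t|\le1$,
\[
\Big|\E h-\frac t{1+\delta/2}\Big|\le\int_{\delta/2}^\infty2e^{-Dz^2/(8k)}\,dz\le\frac{16k}{D\delta}\,e^{-D\delta^2/(32k)}\le\frac{\delta\eps}2.
\]
Lemma~\ref{lem:round} gives $\E\cut(\phi)\ge(1-\delta/2)\cut_k(G)-\delta\eps/2\ge(1-\delta)\cut_k(G)$.

For (b) with $\eta\ge1/300$, use (c) with $\delta=1/2$, and note that $k\ln(e/\eps)=O(\Lambda)$. For $\eta<1/300$, put
\[
g=\lceil256\eta^2k\rceil,\qquad s=\left\lceil\frac{2\ln(32/\eps)}{\ln(1/\eta)}\right\rceil,\qquad D=sg.
\]
Since $\eta^2k\ge1/4$, we have $g\le260\eta^2k$. Hence $D=O(\Lambda)$, and $\theta=\sqrt{g/k}$ satisfies $16\eta\le\theta\le17\eta\le\sqrt\eta$. In particular $\theta\le1/2$ and $\theta^s\le\eps/32$. Lemmas~\ref{lem:round} and~\ref{lem:flat} give
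\[
\E\cut(\phi)\ge\frac\theta8\cut_k(G)-\frac{\theta\eps}{16}\ge\frac\theta{16}\cut_k(G)\ge\eta\cut_k(G).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:err}}
\begin{proof}
By Lemmas~\ref{lem:forms} and~\ref{lem:relax}, $\sum_{u\to v}T_{uv}(1-M_{uv})\le2\err_k(G)$. All terms are non-negative, so the edges with $M_{uv}<1/2$ have weight at most $4\err_k(G)$.

Consider the summarized graph that contains $\phi(u)\to\phi(v)$ when $\sum_i(\zeta_i^{uv}-\zeta_i^{vu})>0$. For an edge with $M_{uv}\ge1/2$, the summands are independent, lie in $[-2,2]$, and have mean at least $1/(2\sqrt k)$. By Hoeffding's inequality, this edge is unrecovered with probability at most $e^{-D/(32k)}\le K^{-1/(45k)}$. The best summarized graph for $\phi$ does at least as well.
\end{proof}

\subsection*{A Weakly Correlated Distribution on Edges}
We turn to hardness. From here on, set
\[
\rho=300/\sqrt k,
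\]
and assume that $k$ is so large that $\rho\le1/8$. Let $q$ be the largest odd power of $3$ with $q\le k$. Then $q>k/9$, $q\ge27$ and $q\equiv3\pmod4$.

Let $\chi$ be the quadratic character of $\F_q$, and put $P_{ab}=\chi(b-a)$. The Paley tournament has the edge $a\to b$ when $P_{ab}=1$. Its standard properties are $P^\top=-P$, $P\mathbf1=0$ and $PP^\top=q\,\mathrm{Id}-\mathbf1\mathbf1^\top$. They imply that $\|P\|=\sqrt q$, that each vertex has $n_1=(q-1)/2$ out-neighbours, and that two distinct vertices have $n_2=(q-3)/4$ common out-neighbours. The same counts hold for in-neighbours.

Let $\Omega=\F_q^2$. For $x,y\in\Omega$, write $x\Rightarrow y$ if $x_j\to y_{j'}$ for all $j,j'\in\{1,2\}$.

\begin{lemma}\label{lem:gadget}
There is a distribution $\mu$ on $\Omega\times\Omega$ with uniform marginals, supported on pairs $x\Rightarrow y$, such that $|\E_\mu[f(x)g(y)]|\le\rho\|f\|_2\|g\|_2$ for all $f,g$ of mean zero.
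\end{lemma}
\begin{proof}
The \emph{type} of $x\in\Omega$ is its number of distinct entries. By the counts above, the relation $\Rightarrow$ from type $t$ to type $t'$ is biregular. Its density is $p_{t1}=n_t/q$ if $t'=1$, and $p_{t2}=n_t(n_t-1)/(q(q-1))$ if $t'=2$. For $x,y$ of types $t,t'$, put
\[
H(x,y)=\mathbf1[x\Rightarrow y]/p_{tt'}.
\]
Every row and column of $H$ has mean $1$. So $H$ is the density of a distribution $\mu$ with uniform marginals.

We compare $H$ with $H_0(x,y)=\prod_{j,j'}(1+P_{x_jy_{j'}})$. Since $q\ge27$, all four densities are at least $1/24$, so $|H-H_0|\le24$ everywhere. The four entries of a uniform pair $(x,y)$ are distinct with probability at least $1-6/q$. In that case
\[
|H-H_0|\le\frac1{p_{22}}-16=\frac{16(9q-21)}{(q-3)(q-7)}\le\frac{220}q.
\]
Hence $\|H-H_0\|_2\le(220^2/q^2+6\cdot24^2/q)^{1/2}\le73/\sqrt q$.

Expand $H_0-1$ into $15$ products. Each contains some factor $P_{x_jy_{j'}}$. Once the other two entries are fixed, every other factor is bounded by $1$ and depends on at most one of $x_j,y_{j'}$. Since $\|P\|=\sqrt q$, averaging over $x_j,y_{j'}$ and then over the fixed entries shows that the product contributes at most $\|f\|_2\|g\|_2/\sqrt q$ in absolute value to $\E[f(x)H_0(x,y)g(y)]$. The constant term contributes zero. The correlation is therefore at most $88/\sqrt q\le\rho$.
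\end{proof}

For $b\in[0,1]$, let $\mu_b$ be the mixture of $\mu$, with weight $b$, and the uniform distribution on $\Omega\times\Omega$, with weight $1-b$.

\subsection*{Partitions with Small Influences}
Fix an orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{q^2-1}$ of the real functions on $\Omega$. A function on $\Omega^L$ has an expansion $f(x)=\sum_\alpha\hat f(\alpha)\prod_i\psi_{\alpha_i}(x_i)$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$, and define
\[
\Inf_i^{\le d}(f)=\sum_{\alpha_i\ne0,\ |\alpha|\le d}\hat f(\alpha)^2,\qquad
Q_f(Z)=\sum_\alpha2^{-|\alpha|}\hat f(\alpha)\prod_{i:\alpha_i\ne0}Z_{i,\alpha_i},
\]
where the $Z_{i,a}$ are independent standard Gaussians.

\begin{proposition}[Invariance Principle]\label{prop:inv}
\citep[Theorem 3.20]{mossel2010} For every $\gamma>0$ there are $d$ and $\tau>0$, depending only on $\gamma$ and $|\Omega|$, with the following property. If $f:\Omega^L\to[0,1]$ has $\Inf_i^{\le d}(f)\le\tau$ for all $i$, then $\|\mathrm{dist}(Q_f,[0,1])\|_2\le\gamma$.
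\end{proposition}

A \emph{fractional partition} consists of functions $f_1,\dots,f_K:\Omega^L\to[0,1]$ with sum $1$. Given a relation matrix $R$, its \emph{profile} is
\begin{equation}\label{eq:profile}
F(b)=\sum_{I,J}R_{IJ}\,\E_{(x,y)\sim\mu_b^{\otimes L}}[f_I(x)f_J(y)].
\end{equation}
This is a polynomial $\sum_jF_jb^j$, which we also evaluate outside $[0,1]$. Skew-symmetry gives $F_0=\sum_{I,J}R_{IJ}\E f_I\,\E f_J=0$.

\begin{lemma}\label{lem:profile}
There are $d$ and $\tau>0$, depending only on $k$ and $K$, with the following property. If $\Inf_i^{\le d}(f_I)\le\tau$ for all $i,I$, then for every relation matrix $R$ and every $0<r\le1/(4\rho)$:
\begin{enumerate}
\item[(i)] $|F(r)|\le2$;
\item[(ii)] $|F_j|\le2K^{(4\rho r)^2}r^{-j}$ for all $j$;
\item[(iii)] $F(1)\le1-0.45\,K^{-64\rho^2}$.
\end{enumerate}
\end{lemma}
We call the profiles of such partitions \emph{regular}.

\begin{proof}
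Write $Q_I=Q_{f_I}$ and $\Delta=\sum_I\max\{-Q_I,0\}$. By linearity $\sum_IQ_I=1$, so $\sum_I|Q_I|=1+2\Delta$. By Proposition~\ref{prop:inv} we can choose $d,\tau$ so that
\[
\|\Delta\|_2\le\gamma:=1/(240K^2).
\]
Let $A_{aa'}=\E_\mu[\psi_a(x)\psi_{a'}(y)]$ for $a,a'\ge1$. Then $\|A\|\le\rho$ by Lemma~\ref{lem:gadget}. The corresponding matrix for $\mu_b$ is $bA$. Put $S_I=\sum_JR_{IJ}Q_J$. Since $|\sum_JR_{IJ}f_J|\le1$, Parseval's identity gives $\|S_I\|_2\le1$. As the marginals of $\mu_b$ are uniform, expanding Eq.~\eqref{eq:profile} gives
\begin{equation}\label{eq:expand}
F(b)=\sum_I\ \sum_{\alpha,\alpha'}\hat Q_I(\alpha)\hat S_I(\alpha')\prod_{i:\alpha_i\ne0}4bA_{\alpha_i\alpha'_i}.
\end{equation}
Here $\alpha,\alpha'$ range over pairs with the same support, and hats denote coefficients of monomials. The factors $4$ cancel the factors $2^{-|\alpha|}2^{-|\alpha'|}$ in these coefficients.

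(i) Since $\|4rA\|\le1$, there are jointly Gaussian standard vectors $Z,Z'$ whose pairs of blocks $(Z_i,Z'_i)$ are independent, each with cross-covariance $4rA$. By Eq.~\eqref{eq:expand},
\begin{equation}\label{eq:gauss}
F(r)=\sum_{I,J}R_{IJ}\,\E[Q_I(Z)Q_J(Z')].
\end{equation}
The Cauchy--Schwarz inequality gives $|F(r)|\le\|1+2\Delta\|_2^2\le2$.

(ii) On each support of size $j$, the bilinear form in Eq.~\eqref{eq:expand} is $b^j(4A)^{\otimes j}$. Hence $|F_j|\le(4\rho)^j\sum_I\|Q_I^{=j}\|_2$. Let $t=4\rho r$ and $p=1+t^2\le2$. A product of $j$ distinct Gaussian variables is a Hermite polynomial of degree $j$. So Proposition~\ref{prop:hyper}(b) and H\"older's inequality give
\[
t^j\sum_I\|Q_I^{=j}\|_2\le\sum_I\|Q_I\|_p\le K^{1-1/p}\Big(\E\sum_I|Q_I|^p\Big)^{1/p}\le K^{t^2}\|1+2\Delta\|_p\le2K^{t^2}.
\]

(iii) Let $W_I=(1-S_I)/2=\sum_J\frac12(1-R_{IJ})Q_J$. Eq.~\eqref{eq:gauss} with $r=1$ gives
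\[
\frac{1-F(1)}2=\sum_I\E[Q_I(Z)W_I(Z')].
\]
The means $a_I=\E Q_I$ and $m_I=\E W_I$ lie in $[0,1]$. They satisfy $\sum_Ia_I=1$ and, since $F_0=0$, also $\sum_Ia_Im_I=1/2$.

Every combination of the $Q_J$ with coefficients in $[0,1]$ lies in $[-\Delta,1+\Delta]$. Hence the truncations $\bar Q_I,\bar W_I$ to $[0,1]$ are within $\gamma$ of $Q_I,W_I$ in $L^2$. Truncation changes each mean by at most $\gamma$ and each term of the last display by at most $2\gamma$.

Let $t=4\rho\le1/2$. We may write $Z'=tZ''+\sqrt{1-t^2}\,Z'''$, where the blocks of $(Z,Z'')$ have cross-covariance $A/\rho$ and $Z'''$ is independent of both. The function $\E[\bar Q_I(Z)\mid Z'']$ takes values in $[0,1]$ and has mean $\E\bar Q_I$. Apply Proposition~\ref{prop:hyper}(c) to it and to $\bar W_I$, with $p=1-2t^2$ and $p'=1/2$. A function $f$ with values in $[0,1]$ has $\|f\|_p\ge(\E f)^{1/p}$ for $p<1$. Also $1/p\le1+\kappa$, where $\kappa=4t^2=64\rho^2\le1$. Therefore
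\[
\E[\bar Q_I(Z)\bar W_I(Z')]\ge(\E\bar Q_I)^{1+\kappa}(\E\bar W_I)^2\ge a_I^{1+\kappa}m_I^2-4\gamma.
\]
By the Cauchy--Schwarz inequality and concavity, with sums over the $I$ with $a_I>0$,
\[
\frac14=\Big(\sum_Ia_Im_I\Big)^2\le\sum_Ia_I^{1-\kappa}\sum_Ia_I^{1+\kappa}m_I^2\le K^\kappa\sum_Ia_I^{1+\kappa}m_I^2.
\]
Thus $F(1)\le1-\frac12K^{-\kappa}+12K\gamma$. Finally, $12K\gamma=1/(20K)\le K^{-\kappa}/20$.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $r,s$ be positive integers with $72\rho r\le1$ and $K^{(72\rho r)^2}\le2^s$. There are rationals $\nu_1,\dots,\nu_s$ such that, for every regular profile $F$,
\[
\sum_i\nu_i\,\frac is=1,\qquad\sum_i|\nu_i|\le(9r)^{s-1},\qquad\sum_i\nu_iF(i/s)\le\frac3r.
\]
\end{lemma}
\begin{proof}
Let $\ell_0,\dots,\ell_s$ be the Lagrange basis for the nodes $0,1/s,\dots,1$, and put $\nu_i=\ell_i(r)/r$. Every polynomial $f$ of degree at most $s$ with $f(0)=0$ satisfies $\sum_{i\ge1}\nu_if(i/s)=f(r)/r$. Taking $f(b)=b$ gives the first claim. The second follows from
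\[
\sum_{i=1}^s|\nu_i|\le\sum_{i=1}^s\frac{r^{s-1}s^s}{i!\,(s-i)!}=r^{s-1}\frac{s^s}{s!}(2^s-1)\le(3er)^{s-1}.
\]
Let $F_{>s}(b)=\sum_{j>s}F_jb^j$. Lemma~\ref{lem:profile}(ii), applied at radius $18r$, gives $|F_j|\le2^{s+1}(18r)^{-j}$. So $|F_{>s}(b)|\le2^{s+2}(b/(18r))^{s+1}$ for $0\le b\le r$. Apply the interpolation identity to $F-F_{>s}$, and use Lemma~\ref{lem:profile}(i):
\begin{align*}
\sum_i\nu_iF(i/s)&=\frac{F(r)-F_{>s}(r)}r+\sum_i\nu_iF_{>s}(i/s)\\
&\le\frac2r+\frac{2^{s+2}}{18^{s+1}r}+\frac{2^{s+2}(9r)^{s-1}}{(18r)^{s+1}}\le\frac3r.\qedhere
\end{align*}
\end{proof}

\subsection*{The Reduction}
A \emph{2-to-1 game} consists of vertex sets $\mathcal W,\mathcal U$, with alphabets $[L]$ and $[L']$, and an explicitly given rational distribution on constraints $e=(w,u,\pi_e)$. Here $w\in\mathcal W$, $u\in\mathcal U$, and $\pi_e:[L']\to[L]$ takes each value at most twice. A labelling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(w)$. The \emph{value} of the game is the largest probability that a labelling satisfies a random constraint.

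\begin{proposition}[2-to-1 Games]\label{prop:games}
For every $\delta_0>0$, each of the following problems is NP-hard over some fixed alphabets.
\begin{enumerate}
\item[(a)] \citep{dinur2018,khot2023} Distinguish 2-to-1 games of value at least $1-\delta_0$ from those of value at most $\delta_0$.
\item[(b)] \citep[preprint]{openai2026} Distinguish 2-to-1 games of value $1$ from those of value at most $\delta_0$.
\end{enumerate}
\end{proposition}

We first record that weights can be removed.

\begin{lemma}\label{lem:unweight}
Fix $K'$ and $\gamma>0$. From a graph $G$ with rational weights, one can construct in polynomial time an unweighted graph $G'$ with $|\cut_j(G')-\cut_j(G)|\le\gamma$ for all $j\le K'$. An exact D-IPS of $G$ gives one of the same size for $G'$.
\end{lemma}
\begin{proof}
Let $n=|V|$, and let $N$ be a prime. Replace each vertex $u$ by the cloud $\{u\}\times\F_N^2$. For an edge $u\to v$, add $(u,a,b)\to(v,a',b')$ whenever $aa'+b+b'$ lies in a fixed set of $\lfloor T_{uv}N\rfloor$ residues.

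Expand the indicator of this set in additive characters, with $\omega=e^{2\pi\mathrm i/N}$. The matrix between the two clouds becomes
\[
\sum_{z\in\F_N}c_z\,(\omega^{zaa'})_{a,a'}\otimes(\omega^{z(b+b')})_{b,b'},\qquad|c_z|\le1,\quad c_0=\lfloor T_{uv}N\rfloor/N.
\]
The terms with $z\ne0$ have norm at most $N^{3/2}$, and they have mutually orthogonal row spaces and column spaces. So the number of edges between subsets $X,Y$ of the two clouds is within $2N^{7/2}$ of $T_{uv}|X||Y|$.

Given a node-compression of $G'$ of size $j$, let $f_I(u)$ be the fraction of the cloud of $u$ in node $I$. For $N$ large compared with $K'^4n^4$, its cut is
\[
\sum_{I<J}\Big|\sum_{u,v}T_{uv}f_I(u)f_J(v)\Big|+O(K'^2n^2N^{-1/2}).
\]
The main term is at most $\cut_j(G)$: assign each $u$ independently to $I$ with probability $f_I(u)$, and use Jensen's inequality. Equality is attained by a map that is constant on clouds. A prime $N$ of polynomial size makes the error at most $\gamma$. Maps that are constant on clouds also preserve exactness.
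\end{proof}

\begin{lemma}[Reduction]\label{lem:reduction}
Fix $k,K$, a number $\beta\ge0$, and rationals $\nu_1,\dots,\nu_s,m$. Suppose that $\sum_i\nu_i\,i/s=1$, that $\sum_i|\nu_i|\le m$, and that $\sum_i\nu_iF(i/s)\le\beta$ for every regular profile $F$. Then for every $\gamma>0$ it is NP-hard to distinguish unweighted graphs with
\[
\cut_k(G)\ge1/m-\gamma\qquad\text{from those with}\qquad\cut_K(G)\le\beta/m+\gamma.
\]
If $s=m=1$ and Proposition~\ref{prop:games}(b) is used, the first case can be replaced by $\err_k(G)=0$.
\end{lemma}
\begin{proof}
\emph{Construction.} Take a game from Proposition~\ref{prop:games}, with $\delta_0$ to be chosen last. For each constraint $e$, fix an injection $\iota_e:[L']\to[L]\times\{1,2\}$ whose first component is $\pi_e$. We view $x\in\Omega^L$ as a map $[L]\times\{1,2\}\to\F_q$, so that $x\circ\iota_e\in\F_q^{L'}$.

The vertex set is $\mathcal U\times\F_q^{L'}$. Let $B_b$ be the matrix of probabilities of the following random ordered pair of vertices. Draw $w$ from its marginal distribution. Given $w$, draw two independent constraints $e,e'$ at $w$, with other endpoints $u,u'$. Draw $(x,y)\sim\mu_b^{\otimes L}$, and output
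\[
v=(u,x\circ\iota_e),\qquad v'=(u',y\circ\iota_{e'}).
\]
Put $T=\sum_i\nu_i(B_{i/s}-B_{i/s}^\top)$. This skew-symmetric matrix defines a graph of total weight at most $m$, which we do not yet normalize. For every $\phi$ and every relation matrix $R$,
\begin{equation}\label{eq:value}
\sum_{v\to v'}T_{vv'}R_{\phi(v)\phi(v')}=\sum_i\nu_i\,\E_{(v,v')\sim B_{i/s}}R_{\phi(v)\phi(v')}.
\end{equation}

\emph{Completeness.} Let $\sigma$ have value at least $1-\delta_0$. Take $\phi(u,z)=z_{\sigma(u)}$, which has $q\le k$ nodes, and take $R=P$. If $e$ and $e'$ are both satisfied, then $\phi(v)$ is an entry of $x_{\sigma(w)}$ and $\phi(v')$ is an entry of $y_{\sigma(w)}$. The conditional mean of $P_{\phi(v)\phi(v')}$ is then $1$ under $\mu$ and $0$ under the uniform distribution, hence $b$ under $\mu_b$. Such a pair $e,e'$ contributes $\sum_i\nu_i\,i/s=1$. The other pairs have probability at most $2\delta_0$ and contribute at least $-m$. So Eq.~\eqref{eq:value} is at least $1-2\delta_0(1+m)$.

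\emph{Soundness.} Let the game have value at most $\delta_0$, and let $\phi$ have size $K$. Define
\[
g_{u,I}(z)=\mathbf1[\phi(u,z)=I],\qquad f_{w,I}(x)=\E_{e\mid w}\,g_{u,I}(x\circ\iota_e).
\]
For each $w$, the functions $f_{w,I}$ form a fractional partition. Let $F^w$ be its profile. Since $e,e'$ are independent given $w$, Eq.~\eqref{eq:value} equals $\E_w\sum_i\nu_iF^w(i/s)$.

Take $d,\tau$ from Lemma~\ref{lem:profile}. Call $w$ \emph{bad} if $\Inf_j^{\le d}(f_{w,I})>\tau$ for some $j,I$, and in that case label $w$ with $j$. The component of $g_{u,I}$ with support $S\subseteq[L']$ becomes a component with support $\pi_e(S)$ on $\Omega^L$, and $|S|\le2|\pi_e(S)|$. Together with the convexity of influences, this gives
\[
\tau<\E_{e\mid w}\min\Big\{1,\sum_{\ell\in\pi_e^{-1}(j)}\Inf_\ell^{\le2d}(g_{u,I})\Big\}.
\]
So with probability at least $\tau/2$ over $e$, some $\ell\in\pi_e^{-1}(j)$ has $\Inf_\ell^{\le2d}(g_{u,I})\ge\tau/4$.

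For each $u$, list the labels $\ell$ that have such an influence for some $I$. The list has at most $8dK/\tau$ entries, because $\sum_\ell\Inf_\ell^{\le2d}(g_{u,I})\le2d$. Label $u$ with a uniformly random entry, or arbitrarily if the list is empty. The expected value of this labelling is at least $\Pr[w\text{ bad}]\cdot\tau^2/(16dK)$, and it is at most $\delta_0$. A bad $w$ contributes at most $m$ to Eq.~\eqref{eq:value}, and any other $w$ at most $\beta$. Hence Eq.~\eqref{eq:value} is at most $\beta+16dKm\delta_0/\tau^2$.

\emph{Normalization.} Bring the total weight up to exactly $m$ by adding a disjoint Paley tournament on $q'$ vertices with equal weights. Placing it inside one node preserves the completeness bound. Its matrix of signs has norm $\sqrt{q'}$, so it adds $O(mK^2/\sqrt{q'})$ to any cut of size $K$. Divide all weights by $m$, and apply Lemma~\ref{lem:unweight} with $K'=\max\{k,K\}$. The numbers $d,\tau,m$ do not depend on the game. So we can choose the constants $\delta_0$ and $q'$, and the accuracy in Lemma~\ref{lem:unweight}, to make the total error at most $\gamma$.

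\emph{Exact case.} Let $s=m=1$, so that $\nu_1=1$, and let $\sigma$ satisfy every constraint. Then $\phi(v)\to\phi(v')$ is a Paley edge for every pair in the support of $B_1$. There is no cancellation in $B_1-B_1^\top$, so the total weight is already $1$ and nothing is added. The graph has an exact D-IPS on at most $q\le k$ nodes, and Lemma~\ref{lem:unweight} preserves it.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:hardcut}}
\begin{proof}
Let $r=\lceil6/\eta\rceil\le7/\eta$. For a large constant $C$, the condition $\eta\ge C/\sqrt k$ gives $72\rho r\le1$, and in particular $\rho\le1/8$.

Let $s\ge1$ be the largest integer with $(9r)^{s-1}<1/\eps$. Since $9r\le63/\eta\le\eta^{-7}$, we have $\ln(1/\eps)\le7s\ln(1/\eta)$, and so $\Lambda\le8s\eta^2k$. As $(72\rho r)^2=O(1/(\eta^2k))$, a small constant $c$ ensures that $K^{(72\rho r)^2}\le2^s$.

Take $\nu_1,\dots,\nu_s$ from Lemma~\ref{lem:extra}, and a rational $m$ with
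\[
\max\{(9r)^{s-1},\,3/(4\eps)\}\le m<1/\eps.
\]
Lemma~\ref{lem:reduction} applies with $\beta=\eta/2\ge3/r$. We have $1/m>\eps$ and $\beta/m\le2\eta\eps/3$, so a small enough $\gamma$ proves the theorem.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:harderr}}
\begin{proof}
Let $r=\lfloor1/(72\rho\sqrt{\log_2K})\rfloor$. If $r\ge1$, then Lemma~\ref{lem:extra} applies with $s=1$, where $\nu_1=1$. It gives $F(1)\le3/r\le432\rho\sqrt{\log_2K}$ for every regular profile. If $r=0$, the same bound follows from $F(1)\le1$. With Lemma~\ref{lem:profile}(iii), we obtain
\[
F(1)\le\beta:=\min\big\{432\rho\sqrt{\log_2K},\ 1-0.45\,K^{-64\rho^2}\big\}.
\]
Apply Lemma~\ref{lem:reduction} with $s=m=1$. By Lemma~\ref{lem:forms}, its first case has $\err_k(G)\le\gamma$, or $\err_k(G)=0$ under Proposition~\ref{prop:games}(b). Its second case has $\err_K(G)\ge(1-\beta-\gamma)/2$. Since $\rho=300/\sqrt k$, a small enough $\gamma$ proves the theorem.
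\end{proof}

\subsection*{Proof of Corollary \ref{cor:main}}
\begin{proof}
Consider one of the hard problems in Theorems~\ref{thm:hardcut} and~\ref{thm:harderr}. Suppose that, on graphs of the first kind, an algorithm beats the threshold of the second kind by a fixed margin in expectation. Both criteria lie in $[0,1]$, so it beats the threshold with constant probability. It never does so on graphs of the second kind. Hence $\mathrm{NP}=\mathrm{RP}$. All lower bounds below use this observation.

(a) Theorem~\ref{thm:cut}(a) attains the ratio $1/(2\sqrt k)$. If $\eta=C/\sqrt k\le1/2$, choose $\eps$ so small that $K\le\exp(c\Lambda)$. Theorem~\ref{thm:hardcut} then rules out the ratio $2\eta$. Otherwise $k$ is bounded, and a single edge shows that the ratio is at most $1$.

(b) Use Theorem~\ref{thm:cut}(b), and Theorem~\ref{thm:hardcut} with $\eta/2$ in place of $\eta$. Halving $\eta$ changes $\Lambda$ by a factor of at most $8$.

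(c) First let $\delta\le0.49$, so that the claimed order is $k\ln(1/\delta)$. Theorem~\ref{thm:err} gives the upper bound. Suppose that $\ln K\le c'k\ln(1/\delta)$ for a small absolute constant $c'$. Then the threshold in Theorem~\ref{thm:harderr} exceeds $\delta$. Indeed, its second term is at least $\sqrt\delta/5\ge2\delta$ when $\delta\le0.01$, and its first term exceeds $0.49$ otherwise.

Now let $\delta=1/2-\eta$ with $\sqrt{(\ln k)/k}\le\eta\le0.01$, so that the claimed order is $\eta^2k$. The first term in Theorem~\ref{thm:harderr} gives the lower bound. For the upper bound, the promise implies $\cut_k(G)\ge7/8$. Theorem~\ref{thm:cut}(b) with ratio $4\eta$ gives an expected cut of at least $3\eta$ with $\exp(O(\eta^2k))$ nodes. Split each node uniformly at random into $\lceil1/\eta\rceil$ parts. This does not decrease the cut, and it leaves $\E\ins(\phi)\le\eta$. Lemma~\ref{lem:forms} gives $\E\err(\phi)\le1/2-\eta$. The splitting adds $O(\ln k)=O(\eta^2k)$ to the logarithm of the size.
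\end{proof}

\end{document}
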